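# Sensitivity analysis in separable convex optimization: The limits of invariant support set intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear and convex quadratic optimization, the parameter values at which a given set of variables is the support of an optimal solution form an interval. We determine how far this property extends to linearly constrained problems whose objective is a linear term plus scaled copies of one continuous convex function $g:[0,\infty)\to\mathbb R$. It holds for all data if and only if $g$ is a polynomial of degree at most two or has slope $-\infty$ at zero. For every other $g$, one support can be optimal on exponentially many separate ranges, and it is coNP-hard to decide whether a support that is optimal at two parameter values stays optimal between them. Both lower bounds hold for flow problems with one source and one sink in which only the demand varies. For polynomial $g$ with $g''>0$ on $(0,\infty)$ we prove an upper bound on the number of ranges. For general constraint matrices, its leading term is sharp when the marginal cost is an even power.

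**Keywords:** Parametric Optimization, Sensitivity Analysis, Support Set Invariancy, Separable Convex Optimization, Wardrop Equilibrium.

## 1 Introduction

Let $g:[0,\infty)\to\mathbb R$ be continuous and convex, and consider the perturbed Separable Convex Optimization (SCO) problem

$$
\begin{aligned}
\min\quad &(c+\epsilon\triangle c)^Tx+\sum_{j=1}^n w_ju_j\,g(x_j/u_j)\\
\text{s.t.}\quad &Ax=b+\epsilon\triangle b\\
&x\ge0,
\end{aligned}\tag{1}
$$

where $A\in\mathbb R^{m\times n}$, the weights $w_j$ and scales $u_j$ are positive, and $\epsilon$ is a real parameter. We call $g$ the *cost shape*. An affine shape gives Linear Optimization (LO), and a quadratic shape gives a Convex Quadratic Optimization (CQO) problem.

Write $\sigma(x)=\{j:x_j>0\}$. Let $x^*$ be optimal at $\epsilon=0$, let $P=\sigma(x^*)$, and let $Z$ be the complement of $P$. The *Invariant Support Set* (ISS) *range* is

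$$
\Upsilon=\Upsilon(\triangle b,\triangle c)=\{\epsilon:\ \text{problem (1) has an optimal solution with support }P\}.
$$

Finding it is Type II sensitivity analysis in the classification of Koltai and Terlaky [12]. It tells a manager when the production lines now in use remain the right ones.

We call (1) a *flow problem* if $A$ is the node-arc incidence matrix of an acyclic digraph, with parallel arcs allowed, the constraints require $\mu+\epsilon$ units to be sent from one source to one sink, $\triangle c=0$, and $\mu,c_j,w_j,u_j$ are positive rationals.

Ghaffari Hadigheh and Terlaky [7] proved three facts for LO: the set $\Upsilon$ is an interval, two auxiliary LO problems give its end points, and

$$
\Upsilon(\triangle b,\triangle c)=\Upsilon(\triangle b,0)\cap\Upsilon(0,\triangle c).\tag{2}
$$

They asked about CQO, and extended the first two facts to it in [6]. Hladík [9] treated several parameters. Parametric LO and CQO problems can have exponentially many break points [11, 14], and it is NP-hard to decide whether a parametric flow ever uses a given arc [5]. In those examples, however, a support that has been abandoned never returns. Hardness is also known when a single parameter enters the constraint matrix [3].

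The closest work on nonquadratic costs concerns traffic equilibria. Cominetti, Dose and Scarsini [4] showed that an active network cannot recur as the demand grows if the travel times are affine or the network is series-parallel. They also gave nonlinear examples with infinitely many break points. Wang, Shao and Wu [20] gave an example whose switching set has positive measure. In these examples the cost functions are designed to produce the oscillations.

In this paper the shape is prescribed, and only the numerical data may be chosen. Every shape belongs to one of three classes.

- **Quadratic shapes:** $g$ is a polynomial of degree at most two. Here $\Upsilon$ is an interval, as is known from [6, 7].

- **Steep shapes:** the right derivative of $g$ at zero is $-\infty$, as for $x\log x$. Here too $\Upsilon$ is an interval, and (2) holds (Proposition 2.1).

- **All other shapes:** there are flow problems with $O(k)$ arcs for which $\Upsilon$ has more than $2^k$ connected components (Theorem 2.6). Moreover, deciding whether $[0,1]\subseteq\Upsilon$ is coNP-hard for flow problems with data in binary, even when $0,1\in\Upsilon$ (Theorem 2.7). The constants depend on $g$, but no smoothness, strict convexity or computability of $g$ is needed.

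The third class contains every non-affine continuous travel time function, including the usual quartic one. For polynomial shapes with $g''>0$ on $(0,\infty)$ we also prove an upper bound (Theorem 2.9), and for pure powers we construct problems that nearly attain it (Theorem 2.10).

The lower bounds come from making a network carry out a computation, and several ingredients are borrowed. Scellier and Mishra [18] use geometrically decreasing conductances and mirrored nodes to simulate neural networks by circuits of resistors, diodes, voltage sources and amplifiers. Smoothing a nonlinear function and extracting a square from it is a method from approximation theory [8, 10, 13]. Iterated tent maps are a standard source of oscillation [19]. Our task is to combine these ideas with a single prescribed arc type, whose response may be multivalued, while keeping the data of polynomial size and the flow positive on every arc outside one test link.

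Section 2 treats the three classes and then polynomial shapes. Section 3 gives small examples, and Section 4 collects the conclusions and the remaining questions.

## 2 Type II Sensitivity Analysis for Separable Convex Optimization

Let $\theta=g'_+(0)$ and $\bar\theta=\lim_{x\to\infty}g'_+(x)$. Define

$$
G(\tau)=\sup_{x\ge0}\{\tau x-g(x)\},\qquad h(\tau)=\arg\max_{x\ge0}\{\tau x-g(x)\}.
$$

The convex function $G$ is finite on $(-\infty,\bar\theta)$, and $h=\partial G$ is the inverse of the subdifferential of $g$ [17]. We have $h(\tau)=\{0\}$ for $\tau<\theta$. For $\tau$ in the interval $J=(\theta,\bar\theta)$, the set $h(\tau)$ is a nonempty compact interval of positive numbers.

For $y\in\mathbb R^m$, put $\tau_j=\big((A^Ty)_j-c_j-\epsilon\triangle c_j\big)/w_j$. On the feasible set, the objective of (1) differs by a constant from

$$
\sum_j w_ju_j\big[g(x_j/u_j)-\tau_jx_j/u_j\big].\tag{3}
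$$

Each term of (3) is minimal exactly when

$$
x_j\in u_j\,h(\tau_j).\tag{4}
$$

Thus a feasible $x$ that satisfies (4) for all $j$ is optimal, and then *every* optimal solution satisfies (4) with the same $y$. Conversely, if $x$ is optimal with support $P$, then some $y$ satisfies (4) for all $j\in P$. This is the Lagrange condition for the *reduced problem*, in which $x_Z=0$.

### 2.1 Quadratic and Steep Shapes

The following proposition gives the positive half of the classification. Its quadratic case is due to [6, 7].

**Proposition 2.1** *If $g$ is quadratic or steep, then $\Upsilon(\triangle b,\triangle c)$ is an interval. If $g$ is steep, then (2) holds.*

**Proof:** For quadratic $g$, the optimality conditions with $x_P>0$ and $x_Z=0$ are linear equations and inequalities in $(x,y,\epsilon)$. Hence $\Upsilon$ is a projection of a convex set.

Let $g$ be steep. The set $\mathcal R=\{\tau:h(\tau)\ne\emptyset\}$ is an interval, and therefore so are

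$$
I_b=\{\epsilon:\exists\,x_P>0,\ A_Px_P=b+\epsilon\triangle b\},\qquad
I_c=\{\epsilon:\exists\,y,\ \tau_j\in\mathcal R\ \text{for all } j\in P\}.
$$

Both assertions follow once we show that $\Upsilon=I_b\cap I_c$. The Lagrange condition gives $\Upsilon\subseteq I_b\cap I_c$. For the converse, let $\epsilon\in I_b\cap I_c$ with $\epsilon\ne0$. Then $\triangle b=Aq$ for some $q$ with $q_Z=0$.

First, every feasible $x$ at $\epsilon$ has $x_Z=0$. Indeed, $x-x^*-\epsilon q$ is a feasible direction at $x^*$ for the unperturbed problem. If $x_Z\neq0$, the derivative in this direction is $-\infty$, which is impossible.

Next, the minimum is attained. By (3), the objective is a constant plus $\sum_{j\in P}\varphi_j(x_j)$, where each $\varphi_j$ is continuous and convex and has a minimizer $a_j$. Take a minimizing sequence in which every coordinate either converges or tends to infinity. Each $\varphi_j$ is bounded along this sequence, so $\varphi_j$ is constant on $[a_j,\infty)$ for every divergent coordinate. Add the constraints $x_j\ge a_j$ for these coordinates, and project the resulting polyhedron onto the other coordinates. The projection is closed, so it contains their limit. Any preimage of this limit is optimal.

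Finally, an optimal solution with a zero coordinate in $P$ could be improved by moving toward a feasible point with $x_P>0$, again because $g$ is steep. Hence $\epsilon\in\Upsilon$. □

**Remark 2.1** *Formula (2) fails for every shape that is neither affine nor steep. Choose $0<a<a'$ with $g'_-(a)<g'_-(a')$. Take unit weights and scales, the constraint $x_1+x_2=a+\epsilon(a'-a)$, and*

$$
c=(0,\ g'_-(a)-\theta)^T,\qquad \triangle c=(0,\ g'_-(a')-g'_-(a))^T.
$$

*For $P=\{1\}$, the value $\epsilon=1$ belongs to $\Upsilon(\triangle b,\triangle c)$ but not to $\Upsilon(\triangle b,0)$.*

### 2.2 Simulation of Programs by Flows

In this subsection and the next, $g$ is neither quadratic nor steep. Thus $\theta$ is finite and $J$ is nonempty. We call $g$ *regular* if $G$ is not a polynomial of degree at most two on $J$. The next lemma reduces everything to regular shapes.

**Lemma 2.2** *At least one of $g$ and $\hat g(x)=g(x)+g(2x)$ is regular.*

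**Proof:** Subtracting a linear function, we may assume that $\theta=0$. If $g$ is not regular, then $h(\tau)=\{a+\lambda\tau\}$ on $J$, with $a,\lambda\ge0$. For $\hat g$, the corresponding interval is $\hat J=(0,3\bar\theta)$.

If $\lambda=0$, then $a>0$, $\bar\theta<\infty$, and $g'$ jumps from $0$ to $\bar\theta$ at $a$. The inverse of $\partial\hat g$ equals $a/2$ on $(0,2\bar\theta)$ and $a$ on $(2\bar\theta,3\bar\theta)$, so it is not affine.

If $\lambda>0$, then $g'(x)=\min\{\bar\theta,\max\{0,x-a\}/\lambda\}$ and $\hat g'(x)=g'(x)+2g'(2x)$. If $a>0$, the slope of $\hat g'$ jumps by $1/\lambda$ or by $-3/\lambda$ at $x=a$, and $\hat g'(a)=2g'(2a)\in\hat J$. If $a=0$, then $\bar\theta<\infty$ because $g$ is not quadratic. The slope of $\hat g'$ then changes from $5/\lambda$ to $1/\lambda$ at $x=\lambda\bar\theta/2$, where $\hat g'=5\bar\theta/2\in\hat J$. In both cases the graph of $\hat g'$ has a corner at a level in $\hat J$, so $\hat g$ is regular. □

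An arc of shape $\hat g$ with data $(c,w,u)$ is equivalent to two arcs of shape $g$ in series, with data $(c/2,w,u)$ and $(c/2,2w,u/2)$. We therefore assume in the constructions below that $g$ is regular.

We first describe what parallel arcs can do. A *bundle* is a set-valued map

$$
H(t)=\sum_l\lambda_l\,h(\alpha_lt+\beta_l),\qquad t\in[-3,3],
$$

with finitely many terms and rational coefficients, where $\lambda_l,\alpha_l>0$ and $[\beta_l-3\alpha_l,\beta_l+3\alpha_l]\subset J$. It is *$\eta$-close* to a function $\psi$ if every element of $H(t)$ is within $\eta$ of $\psi(t)$, for all $t\in[-3,3]$.

A continuous function $\psi$ on $[-3,3]$ is *admissible* if, for every $\eta>0$, some bundle is $\eta$-close to $\psi+\kappa$ for some constant $\kappa$. Sums, positive multiples and uniform limits of admissible functions are admissible, and adding a constant preserves admissibility.

**Lemma 2.3** *The following statements hold.*

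1. *For every positive constant and every $\eta>0$, some bundle is $\eta$-close to that constant. Hence, for each $\eta$, every sufficiently large $\kappa$ can be used in the definition of admissibility.*
2. *There is a smooth function $p$ with $p''(0)\ne0$ such that $t\mapsto p(\alpha t)$ is admissible for all $0<\alpha\le1$.*
3. *The function $t\mapsto t$ is admissible.*

**Proof:** The monotone map $h$ is single-valued and continuous at some point of $J$, and its value there is positive. One term, with $\beta$ near this point, a small $\alpha$ and a suitable $\lambda$, proves Statement 1.

For Statement 2, let $\chi$ be a smooth probability density supported in $[-a,a]$, with $a>0$ small and rational. Put

$$
\tilde h(\tau)=\int G'_+(\tau+s)\chi(s)\,ds
$$

on the open interval $J'=\{\tau:[\tau-a,\tau+a]\subset J\}$. If every such $\tilde h$ were affine, then $G$ would be a locally uniform limit of quadratic polynomials on $J$, contrary to regularity. So we can fix $\chi$ and a rational $\beta\in J'$ with $\tilde h''(\beta)\ne0$. Let $p(t)=\tilde h(\beta+\alpha_0t)$, where $\alpha_0>0$ is rational and $\beta\pm3\alpha_0\in J'$.

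Divide $[-a,a]$ into equal pieces, with midpoints $s_l$ and $\chi$-masses $\lambda_l$. By monotonicity, every element of $\sum_l\lambda_lh(\tau+s_l)$ differs from $\tilde h(\tau)$ by at most

$$
\big(\max_l\lambda_l\big)\big(G'_+(\tau+a)-G'_+(\tau-a)\big).
$$

As the division is refined, this tends to zero uniformly on compact subsets of $J'$. Approximating the $\lambda_l$ by positive rationals proves Statement 2 for rational $\alpha$. The other values of $\alpha$ follow by taking limits.

Since $p'\ge0$ and $p''(0)\ne0$, we have $p'(0)>0$. The admissible functions $(p(\alpha t)-p(0))/(\alpha p'(0))$ converge uniformly to $t$ as $\alpha\to0$, which proves Statement 3. □

A *program* consists of input variables followed by a finite list of further variables. Each further variable $z_v$ has an *instruction*

$$
f_v(z)=\gamma_v-\sum_{i\in S_v}\psi_{iv}(z_i).
$$

Here $\gamma_v$ is real, $S_v$ indexes at most two earlier variables, and the $\psi_{iv}$ are admissible. The last variable is the *output*.

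In a *$\delta$-run*, the inputs are chosen in $[-1,1]$, and the further variables are chosen in order subject to $|z_v-f_v(z)|\le\delta$. The program is *$\delta$-safe* if no sequence of such choices takes a further variable out of $(-1,1)$. The next lemma shows that programs can approximate any continuous function in spite of these errors.

**Lemma 2.4** *Let $\phi:[-1,1]^q\to[-\frac12,\frac12]$ be continuous. There is a program with $q$ inputs such that, for all sufficiently small $\delta>0$, it is $\delta$-safe and the output of every $\delta$-run is within $1/100$ of the value of $\phi$ at the inputs.*

**Proof:** Let $\mathcal C$ be the set of functions $F$ on $[-1,1]^q$ such that, for some $\omega>0$, some variable of a $0$-safe program equals $\omega F$ in all $0$-runs. It contains the constants and the coordinate functions, and it is closed under positive multiples.

Suppose that $z_1=\omega_1F_1$ and $z_2=\omega_2F_2$ are such variables, and concatenate their programs. For small $\omega>0$ and $0<\alpha\le\omega_1$, each of the instructions

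$$
-\frac{\omega}{\omega_1}z_1,\qquad -\frac{\omega}{\omega_1}z_1-\frac{\omega}{\omega_2}z_2,\qquad -\omega\,p\Big(\frac{\alpha}{\omega_1}z_1\Big)
$$

is allowed by Lemma 2.3 and preserves $0$-safety. Hence $\mathcal C$ is a linear space, and $p(\alpha F)\in\mathcal C$ for $F\in\mathcal C$ and small $\alpha>0$. Moreover,

$$
\frac{p(\alpha F)-p(0)-\alpha p'(0)F}{\alpha^2}\longrightarrow\frac{p''(0)}2F^2
$$

uniformly as $\alpha\to0$. The uniform closure of $\mathcal C$ is thus closed under squaring, so it is an algebra. By the Stone-Weierstrass theorem, some $F\in\mathcal C$ is within $1/200$ of $\phi$.

Two more instructions turn $\omega F$ into $-F$ and then into $F$. The resulting program is $0$-safe. By compactness and uniform continuity, its $\delta$-runs are uniformly near its $0$-runs when $\delta$ is small, which gives the claim. □

We call this program a *module* for $\phi$. Outputs of modules can be used as inputs of other modules, and $\delta$-safety is preserved. The following proposition turns programs into flow problems.

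**Proposition 2.5** *Fix $0<\delta\le1/100$, finitely many constants $\gamma$ and finitely many admissible functions $\psi$. Consider a $\delta$-safe program built from them, with one input $z_0$ and further variables $z_1,\dots,z_N$, $N\ge1$. In time polynomial in $N$ one can construct a flow problem with $O(N)$ arcs and an arc set $P$ with the following property.*

*There is a compact set $\Gamma$ of pairs $(\epsilon,z)$, with $\epsilon\in[0,1]$, whose part over any closed subinterval or point of $[0,1]$ is nonempty and connected. For every $(\epsilon,z)\in\Gamma$:*

1. *$z$ is a $\delta$-run and $|z_0-(\epsilon-\frac12)|\le\delta$;*
2. *if $z_N\le-\frac14$, then some optimal solution at $\epsilon$ has support $P$;*
3. *if $z_N\ge\frac14$, then no optimal solution at $\epsilon$ has support $P$.*

**Proof:** *Constants.* Let $\eta=\delta/8$. By Lemma 2.3, for a large rational $\kappa\ge1$ there are bundles

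- $L$, which is $\eta$-close to $t+\kappa$;
- $H_{iv}$ for $i\in S_v$, which is $\eta$-close to $\psi_{iv}+\kappa$;
- $C_v$ for $v\ge1$, which is $\eta$-close to the positive constant $\gamma_v+(1+|S_v|)\kappa$.

They come from a finite list that does not depend on the program. Choose rationals $\alpha^*>0$ and $\beta^*$ with

$$
|\beta^*-\theta|<\alpha^*/4,\qquad \beta^*+3\alpha^*<\bar\theta.
$$

Let $M$ bound all values of the listed bundles and of $h(\alpha^*t+\beta^*)$ on $[-3,3]$. Choose a rational $0<\rho_0\le\frac12$ such that $2\rho_0M\le\eta$ and each $\psi$ varies by at most $\eta$ on intervals of length $2\rho_0$. Put $\rho=\rho_0/N$ and $\mu=\kappa-\frac12$.

*The network.* The nodes are $v^+$ and $v^-$ for $0\le v\le N$. The source is $0^+$ and the sink is $0^-$. A *link* is a pair of arcs with the same data. Each term $\lambda h(\alpha t+\beta)$ of each bundle in the table gives one link. There is one more link, the *probe*, for which $(\alpha,\beta)=(\alpha^*,\beta^*)$. In all cases $c_j=-\beta w_j$, and $e_v$ denotes a unit vector.

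| Origin | Arcs | $a_j$ | $u_j$ | $w_j$ | $\tau_j(z)$ |
|---|---|---|---|---|---|
| $L$, for each $v\ge0$ | $v^+\to v^-$ twice | $2e_v$ | $\rho^v\lambda/2$ | $2\rho^v/\alpha$ | $\alpha z_v+\beta$ |
| $H_{iv}$ | $i^+\to v^-,\ v^+\to i^-$ | $e_i+e_v$ | $\rho^v\lambda$ | $\rho^i/\alpha$ | $\alpha(z_i+\rho^{v-i}z_v)+\beta$ |
| $C_v$ | $0^+\to v^+,\ v^-\to0^-$ | $e_0-e_v$ | $\rho^v\lambda$ | $1/\alpha$ | $\alpha(z_0-\rho^vz_v)+\beta$ |
| probe | $N^+\to N^-$ twice | $2e_N$ | $\rho^{N+1}/2$ | $2\rho^N/\alpha^*$ | $\alpha^*z_N+\beta^*$ |

If both arcs of link $j$ carry $x_j$, they contribute $a_{jv}x_j$ to the net outflow of $v^+$ and to the net inflow of $v^-$. Under the potentials $y(v^\pm)=\pm\rho^vz_v$, both arcs have potential drop $\sum_va_{jv}\rho^vz_v$. The last column is the resulting value of $\tau_j$ in (4). Let $P$ consist of all arcs outside the probe.

*The dual problem.* For $\epsilon\in[0,1]$, minimize

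$$
D_\epsilon(z)=\sum_{\text{links }j}w_ju_j\,G(\tau_j(z))-(\mu+\epsilon)z_0
$$

over the box $[-2,2]^{N+1}$. This function is finite and convex near the box. Let $\Gamma$ be the set of pairs $(\epsilon,z)$ in which $z$ is a minimizer.

The set $\Gamma$ is compact, and its fibres over $[0,1]$ are nonempty and convex. A division of its part over a closed interval into two disjoint nonempty closed sets would keep every fibre whole. It would therefore project to such a division of the interval. This proves the connectedness assertion.

Fix $(\epsilon,z)\in\Gamma$. By the subdifferential sum and chain rules [17], there are numbers $x_j\in u_jh(\tau_j(z))$ for which the scaled imbalances

$$
R_0=\sum_ja_{j0}x_j-\mu-\epsilon,\qquad R_v=\rho^{-v}\sum_ja_{jv}x_j\quad(v\ge1)
$$

satisfy

$$
R_v=0\ \text{ if }|z_v|<2,\qquad R_vz_v\le0\ \text{ if }|z_v|=2.\tag{5}
$$

The table gives $R_0\in L(z_0)-\mu-\epsilon+E_0$ and, for $v\ge1$,

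$$
R_v\in L(z_v)+\sum_{i\in S_v}H_{iv}(z_i+\rho^{v-i}z_v)-C_v(z_0-\rho^vz_v)+E_v.
$$

Here $E_v$ collects the contributions of the probe and of bundles belonging to later variables. There are at most $2N$ of these, each of size at most $\rho M$, so $|E_v|\le\eta$.

Replacing the at most four bundles by the functions they approximate causes an error of at most $4\eta$. Removing the shifts $\rho^{v-i}z_v$ from the functions $\psi_{iv}$ causes a further error of at most $2\eta$. The multiples of $\kappa$ cancel. With $f_0=\epsilon-\frac12$ we obtain

$$
|R_v-(z_v-f_v(z))|\le\delta,\qquad 0\le v\le N.\tag{6}
$$

We now use induction on $v$. If $z_0,\dots,z_{v-1}$ begin a $\delta$-run, then safety gives $|f_v(z)|+\delta<1$. For $v=0$ this inequality is immediate. If $|z_v|=2$, then (6) gives $R_vz_v>0$, contrary to (5). Hence $R_v=0$, and (6) extends the run to $z_v$. This proves Statement 1.

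*The optimal flows.* All imbalances vanish, so sending $x_j$ along both arcs of each link gives a feasible flow. It satisfies (4), so it is optimal. It is positive on $P$, because the corresponding $\tau_j$ lie in $J$.

If $z_N\le-\frac14$, then $\tau_j<\theta$ on the probe, and this flow has support $P$. If $z_N\ge\frac14$, then $\tau_j\in J$ on the probe, and (4) forces every optimal flow to use it. This proves Statements 2 and 3.

*The data.* Give $0^+$, the other nodes $v^+$, the nodes $v^-$ with $v\ge1$, and $0^-$ the levels $0,1,2,3$, respectively. Every arc increases the level, so the network is acyclic. Add to each $c_j$ a large common multiple of the increase in level along its arc. This makes $c$ positive and, for each $\epsilon$, changes the objective only by a constant. All data are computed from a fixed finite list of rationals and from powers of $\rho$, and each has $O(N\log(N+1))$ bits. □

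### 2.3 Perturbation of the Demand

Let $\operatorname{clip}(t)=\max\{-\frac12,\min\{\frac12,t\}\}$ and $\Lambda(t)=\operatorname{clip}(\frac32-5|t|)$. Call a number *low* if it is at most $-0.4$ and *high* if it is at least $0.4$.

Consider a chain of copies of a module for $\Lambda$, with input $\xi_0=z_0$ and successive outputs $\xi_1,\xi_2,\dots$. In every $\delta$-run,

$$
|\xi_{i}|\le0.2\ \Longrightarrow\ \xi_{i+1}\text{ is high},\qquad
|\xi_{i}|\ge0.4\ \Longrightarrow\ \xi_{i+1}\text{ is low}.\tag{7}
$$

On $\Gamma$, the input $\xi_0$ is low at $\epsilon=0$ and high at $\epsilon=1$. Hence every $\xi_i$ with $i\ge1$ is low at both ends.

**Theorem 2.6** *Let $g$ be neither quadratic nor steep. There is a constant $K$, depending only on $g$, such that for every $k\ge1$ some flow problem with at most $Kk$ arcs has an ISS range with more than $2^k$ components.*

**Proof:** Apply Proposition 2.5 to a chain of $k+1$ modules. We claim that for each $i\le k+1$ there are $2^i+1$ points of $\Gamma$, with nondecreasing parameter values starting at zero, at which $\xi_i$ is alternately low and high, beginning with low.

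For $i=0$, take points over $\epsilon=0$ and $\epsilon=1$. Suppose that the claim holds for $i$. The part of $\Gamma$ over the closed interval between two consecutive parameter values is connected, so it contains a point with $\xi_i=0$. Insert one such point for each consecutive pair. By (7), $\xi_{i+1}$ is low at the old points and high at the new ones. This proves the claim.

For $i=k+1$, the $2^{k+1}+1$ parameter values lie alternately inside and outside $\Upsilon$, beginning with $0\in\Upsilon$. In particular they are strictly increasing. The $2^k+1$ values inside $\Upsilon$ therefore belong to different components. □

One might still hope to compute the component that contains the current point, as in [6, 7]. The next theorem excludes a polynomial algorithm for this unless $\mathrm P=\mathrm{NP}$. The input specifies the set $P$ and not $x^*$, which may be irrational.

**Theorem 2.7** *Fix a shape $g$ that is neither quadratic nor steep. Given a flow problem in binary encoding and an arc set $P$ with $0,1\in\Upsilon$, it is coNP-hard to decide whether $[0,1]\subseteq\Upsilon$. This remains true under the promise that either $[0,1]\subseteq\Upsilon$ or $[0,\frac13]\not\subseteq\Upsilon$.*

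**Proof:** We use the following standard fact. *If a continuous function $\xi$ on a compact connected metric space $Y$ takes values $a<a'$, then some compact connected $Y'\subseteq Y$ has $\xi(Y')=[a,a']$.*

Indeed, otherwise no connected subset of $\xi^{-1}([a,a'])$ meets both $\xi^{-1}(a)$ and $\xi^{-1}(a')$. By the cut wire theorem [15, Theorem 5.2], this compact set then splits into disjoint closed sets $Y_1\supseteq\xi^{-1}(a)$ and $Y_2\supseteq\xi^{-1}(a')$. The sets $Y_1\cup\{\xi\le a\}$ and $Y_2\cup\{\xi\ge a'\}$ would disconnect $Y$.

Let $\Phi$ be a formula in conjunctive normal form in the variables $X_1,\dots,X_k$. We may assume that the all-false assignment does not satisfy it. Put $B(t)=\operatorname{clip}(5t-\frac12)$, so that $B=-\frac12$ for $t\le0$ and $B=\frac12$ for $t\ge0.2$.

Build a program that starts with the chain $\xi_0,\dots,\xi_k$. For each occurrence of $X_i$ or $\neg X_i$, attach to $\xi_i$ a module for $B(t)$ or $B(-t)$, respectively. Evaluate $\Phi$ by modules for $B(\min\{t,t'\})$ and $B(\max\{t,t'\})$, with final output $z_N$. Only five different modules occur, so one $\delta$ serves for all formulas. Proposition 2.5 gives a flow problem in polynomial time.

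At a point of $\Gamma$, declare $X_i$ true when $\xi_i>0$. Induction over the formula shows two things.

- Every false subformula has a low output.
- If $|\xi_i|\ge0.2$ for $i=1,\dots,k$, then every true subformula has a high output.

At $\epsilon=0$ and $\epsilon=1$ all variables are false, so $0,1\in\Upsilon$. If $\Phi$ is unsatisfiable, then $z_N$ is low throughout $\Gamma$, and $[0,1]\subseteq\Upsilon$.

Suppose that $\Phi$ has a satisfying assignment. Let $I_i=[0.2,0.4]$ if it makes $X_i$ true, and $I_i=[-0.4,-0.2]$ otherwise. Let $I_0=[-0.4,-0.2]$. We choose compact connected sets

$$
\Gamma\supseteq\Gamma_0\supseteq\dots\supseteq\Gamma_k,\qquad \xi_i(\Gamma_i)=I_i.
$$

The fact above gives $\Gamma_0$. On $\Gamma_i$ the function $|\xi_i|$ takes both values $0.2$ and $0.4$. By (7), $\xi_{i+1}$ takes a high and a low value there, so the same fact gives $\Gamma_{i+1}$.

At any point of $\Gamma_k$ the output is high, so its parameter value is not in $\Upsilon$. This value is at most $-0.2+\frac12+\delta<\frac13$. □

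Proposition 2.1 and Theorem 2.6 give the classification.

**Corollary 2.8** *For a continuous convex function $g:[0,\infty)\to\mathbb R$, the following are equivalent:*

1. *every ISS range of every problem (1) with shape $g$ is an interval;*
2. *in flow problems with shape $g$ and at most $n$ arcs, ISS ranges have at most $2^{o(n)}$ components;*
3. *$g$ is quadratic or steep.*

**Remark 2.2** *Let $\ell:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and not affine, and let $g'=\ell$. The optimal flows are the Wardrop equilibria for the travel times $c_j+w_j\ell(x_j/u_j)$ [1]. Thus, for every such $\ell$, the same set of used roads can return exponentially many times as the demand of a single origin-destination pair grows.*

### 2.4 Polynomial Shapes

For polynomial shapes we can estimate the number of components closely. Let $\nu=|P|-\operatorname{rank}A_P$, and let $r$ be the number of extreme rays of the cone

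$$
\{v_Z\ge0:\ A_Zv_Z\in\operatorname{range}A_P\}.\tag{8}
$$

An extreme ray is determined by its support, so $r\le2^{|Z|}$. If $\operatorname{rank}A_P=m$, then $r=|Z|$. As in work on algebraic degree [16], we count solutions of optimality conditions.

**Theorem 2.9** *Let $g$ be a polynomial of degree $d+1\ge3$ with $g''>0$ on $(0,\infty)$. Then the number of components of $\Upsilon(\triangle b,\triangle c)$ is at most*

$$
1+\frac{|P|\,d^{\nu}}2+r\left\lfloor\frac{d^{\nu+1}}2\right\rfloor.\tag{9}
$$

**Proof:** If $\triangle b\notin\operatorname{range}A_P$, then $\Upsilon=\{0\}$. Otherwise, write the solutions of $A_Px_P=b+\epsilon\triangle b$ as $x_P=x_P^*+\epsilon q+W\zeta$, where the $\nu$ columns of $W$ form a basis of $\ker A_P$.

The reduced problem is feasible on a closed interval $I$. Its objective is strictly convex and grows superlinearly, and its feasible polyhedron depends continuously on $\epsilon\in I$. It therefore has a unique optimal solution $\bar x(\epsilon)$, which is continuous on $I$. The set $U=\{\epsilon\in I:\bar x_P(\epsilon)>0\}$ is open in $\mathbb R$ and contains $\Upsilon$.

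On $U$, the vector $\zeta(\epsilon)$ satisfies $\nu$ stationarity equations of degree at most $d$ in $(\epsilon,\zeta)$. Their Jacobian with respect to $\zeta$ is positive definite, so $\zeta(\epsilon)$ is smooth. We claim:

$(*)$ *If $\pi$ is a polynomial of degree at most $e$, then for almost every $t$ the equation $\pi(\epsilon,\zeta(\epsilon))=t$ has at most $ed^\nu$ solutions in $U$.*

By Sard's theorem, almost every $t$ is a regular value of the left side. Each solution then gives a nonsingular solution of the system formed by the stationarity equations and $\pi=t$. By Bézout's inequality, a square polynomial system has at most as many nonsingular solutions as the product of its degrees [2, Section 11.5]. This proves $(*)$.

Take any $k$ components of $U$. They have at least $2k-2$ finite ends, counted separately for each component. At each such end, some $\bar x_j$ with $j\in P$ tends to zero. For small $t>0$, each end therefore gives its own solution of one of the equations $\bar x_j(\epsilon)=t$. By $(*)$, $2k-2\le|P|d^\nu$. Thus $U$ has at most $1+|P|d^\nu/2$ components.

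Extend generators of the extreme rays of (8) to vectors $v^1,\dots,v^r\in\ker A$. For $\epsilon\in U$, let $s_i(\epsilon)$ be the derivative of the objective at $\bar x(\epsilon)$ in direction $v^i$. It is a polynomial of degree at most $d$ in $(\epsilon,\zeta(\epsilon))$. The derivative vanishes in the directions $v\in\ker A$ with $v_Z=0$. Hence

$$
\Upsilon=\{\epsilon\in U:\ s_i(\epsilon)\ge0,\ i=1,\dots,r\}.
$$

Now take finitely many points from different components of $\Upsilon$, in increasing order. At most $|P|d^\nu/2$ consecutive pairs lie in different components of $U$. For any other consecutive pair, some $s_i$ is nonnegative at both points and negative somewhere between them. For small $t>0$, the equation $s_i=-t$ then has at least two solutions between them. By $(*)$, each $i$ accounts for at most $\lfloor d^{\nu+1}/2\rfloor$ pairs. Adding these counts gives (9). □

For each fixed shape covered by Theorem 2.9, the largest number of components with at most $n$ variables is therefore $2^{\Theta(n)}$, by Theorem 2.6. The next construction, which uses a general matrix, shows that for even $d$ the coefficient of $r$ in (9) cannot be lowered.

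**Theorem 2.10** *Let $g(x)=x^{d+1}/(d+1)$ with $d\ge2$, and let $\nu\ge0$ and $r\ge1$. There is a problem (1) with $\triangle c=0$,*

$$
\operatorname{rank}A_P=m=(d+1)(\nu+1),\qquad |P|=m+\nu,\qquad |Z|=r,
$$

*whose ISS range has at least $1+r\lfloor d/2\rfloor d^\nu$ components.*

**Proof:** Choose $r\lfloor d/2\rfloor$ disjoint closed intervals of positive length in $(-1,1)$, and divide them into $r$ groups of equal size. Let $q_k$ be the monic polynomial whose roots are the end points in group $k$. It has degree at most $d$, is negative inside the intervals of its group, and is positive outside them.

Let $T_d$ be the Chebyshev polynomial of degree $d$. The polynomials $(t+2+l)^d$, $0\le l\le d$, form a basis of the polynomials of degree at most $d$. Write

$$
-T_d(t)=\sum_l\lambda_l(t+2+l)^d,\qquad q_k(t)=\sum_l\omega_{kl}(t+2+l)^d.
$$

The variables in $P$ are $x_i$ for $1\le i\le\nu$, and $x_{il}$ for $0\le i\le\nu$ and $0\le l\le d$. The variables in $Z$ are $x'_1,\dots,x'_r$. For a small $\rho>0$, abbreviate $\xi_0=2\epsilon-1$ and $\xi_i=(x_i-1)/\rho$. The problem is

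$$
\begin{aligned}
\min\quad&\sum_{i=1}^{\nu}\frac{\rho^{2i-2}}d\big(g(x_i)-x_i\big)+\sum_{i,l}\rho^{2i+1}g(x_{il})+\sum_kg(x'_k)\\
\text{s.t.}\quad&x_{il}=\xi_i+2+l+\rho\lambda_l\xi_{i+1}\qquad(0\le i<\nu)\\
&x_{\nu l}=\xi_\nu+2+l+\sum_k\omega_{kl}x'_k,
\end{aligned}
$$

with all variables nonnegative. The columns of the $x_{il}$ form an identity matrix, so $\operatorname{rank}A_P=m$.

Eliminate the $x_{il}$. At $x'=0$, the derivatives of the objective with respect to $\xi_i$ (for $i\ge1$) and $x'_k$ are, respectively,

$$
\rho^{2i}\big(\xi_i-T_d(\xi_{i-1})+\rho\,Q_i(\xi,\rho)\big)\qquad\text{and}\qquad\rho^{2\nu+1}q_k(\xi_\nu),\tag{10}
$$

where the $Q_i$ are polynomials. Divide the stationarity equations by $\rho^{2i}$. At $\rho=0$ their solution is $\xi_i=T_{d^i}(2\epsilon-1)$, and their Jacobian is triangular with unit diagonal.

As $\epsilon$ goes from $0$ to $1$, this limiting $\xi_\nu$ traverses $[-1,1]$ exactly $d^\nu$ times. With $S=r\lfloor d/2\rfloor d^\nu$, there are thus values $0=\epsilon_0<\dots<\epsilon_{2S}$ at which $\min_kq_k(\xi_\nu)$ is alternately positive and negative, beginning with positive.

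Apply the implicit function theorem at these finitely many values. For small $\rho>0$, the stationarity equations have nearby solutions with the same signs and with $x_P>0$. By strict convexity, these are the unique optimal solutions of the reduced problem. By (10), they are optimal for the full problem exactly at the even-numbered values. Hence $\Upsilon$ has at least $S+1$ components. □

**Remark 2.3** *In this construction $|P|\le2d(\nu+1)$. For even $d$, the ratio of (9) to the lower bound is therefore at most $1+2(\nu+1)/r$, which tends to one as $r$ grows. For odd $d$ the same estimate holds with an additional factor $d/(d-1)\le3/2$.*

## 3 Illustrative Examples

The first example shows that a cubic cost destroys the interval property with only three variables.

**Example 1:** Consider

$$
\begin{aligned}
\min\quad&17x_3+\tfrac13(x_1^3+x_2^3+x_3^3)\\
\text{s.t.}\quad&x_1-2x_3=1+\epsilon\\
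&x_2+x_3=4+\epsilon\\
&x\ge0,
\end{aligned}
$$

with $x^*=(1,4,0)^T$. A feasible solution with support $\{1,2\}$ exists exactly when $\epsilon>-1$. The derivative there in the direction $(2,-1,1)^T$ is

$$
17+2(1+\epsilon)^2-(4+\epsilon)^2=(\epsilon-1)(\epsilon-3).
$$

Thus $\Upsilon=(-1,1]\cup[3,\infty)$. With the shape $x^2/2$ instead, the derivative is $15+\epsilon$ and $\Upsilon=(-1,\infty)$.

The second example explains why piecewise linear shapes belong to the third class, although they lead to LO problems.

**Example 2:** Let $g(x)=\max\{0,x-1\}$, and consider

$$
\begin{aligned}
\min\quad&\tfrac12x_3+g(x_1)+2g(x_2/2)+g(x_3)\\
\text{s.t.}\quad&x_1+x_3=\tfrac12+\epsilon\\
&x_2-x_3=\tfrac12+\epsilon\\
&x\ge0,
\end{aligned}
$$

with $P=\{1,2\}$. At $x_3=0$, the derivative in the direction $(-1,1,1)^T$ is $-\frac12$ for $\frac12<\epsilon<\frac32$, and $\frac12$ for all other $\epsilon>-\frac12$. Hence $\Upsilon=(-\frac12,\frac12]\cup[\frac32,\infty)$. This is consistent with [7], because an LO formulation needs extra variables, and their support differs on the two components.

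**Example 3:** Take the quartic marginal cost $d=4$, with $\nu=3$ and $r=1000$. The problem of Theorem 2.10 has $20$ equations and $1023$ variables, of which $23$ belong to $P$. Its ISS range has at least $128{,}001$ components. By Theorem 2.9, no problem with this shape and these values of $|P|$, $\nu$ and $r$ has more than $128{,}737$.

## 4 Conclusions

Among continuous convex cost shapes on $[0,\infty)$, the ISS interval theorem holds exactly for the quadratic and the steep ones. The intersection formula (2) holds exactly for the affine and the steep ones. Whenever the interval theorem fails, it fails exponentially in flow problems with a single varying demand, and testing invariancy on a given range becomes coNP-hard. For pure powers with marginal cost of even degree and general constraint matrices, the upper and lower bounds on the number of components agree in the leading term as $r$ grows.

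Three questions remain. Our networks use weights of exponentially different sizes, so Theorem 2.7 does not establish hardness in the strong sense. For odd $d$, a factor of at most $d/(d-1)$ separates the leading terms in Theorems 2.9 and 2.10. Finally, we do not know whether networks can attain the leading term of (9).
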